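# Hard Thresholding with Continuation Is Optimal among Matrix-Free and Low-Degree Algorithms for Every Signal Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the sharp constant, how many Gaussian measurements a large class of algorithms needs to recover a given sparse signal $x^\dagger\in\mathbb R^p$. Let $x_{(1)}\ge\dots\ge x_{(s)}$ be its nonzero magnitudes and $\epsilon$ the noise level. For $s=o(n)$ and $p$ polynomially larger than $n$, the threshold is

$$n^*=2\ln(p/n)\,\max_k\frac{\epsilon^2+\sum_{j\ge k}x_{(j)}^2}{x_{(k)}^2}.$$

Above $n^*$, iterative hard thresholding with continuation and unit stepsize reaches an error $o(\epsilon)$ at a linear rate, without knowing $s$, $\epsilon$ or the magnitudes. We prove a matching lower bound for all algorithms that compute $n^c$ adaptive matrix-vector products, process them without restriction, and then evaluate a polynomial of degree $n^c$ in the matrix. It holds unless the noise is exponentially small. Together, the two bounds identify the optimal risk on both sides of the threshold. For equal magnitudes, they establish the conjectured barrier $2s\ln(p/s)$ of sparse linear regression for low-degree estimation.

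## I. Introduction

Sparse recovery asks for an $s$-sparse vector $x^\dagger\in\mathbb R^p$, given the data

$$y=\Psi x^\dagger+\eta,\tag{1}$$

where $\Psi\in\mathbb R^{n\times p}$, $p\gg n$, and $\eta$ is noise of level $\epsilon$. One of the cheapest solvers is the iteration $x\mapsto T_t(x+\Psi^t(y-\Psi x))$, where, componentwise,

$$T_t(z)=\operatorname{sgn}(z)(|z|-t)_+\quad\text{(soft)},\qquad T_t(z)=z\,1_{\{|z|>t\}}\quad\text{(hard)}.$$

Jiao, Jin and Lu [1] studied it with a geometrically decreasing threshold $t$, under the names ISTC and IHTC. They were responding to the call in [2] for a continuation method that is both practical and provably effective. They obtained an error $O(\epsilon)$ in $O(\ln(1/\epsilon))$ steps under a coherence condition, which forces $n\gtrsim s^2$. Their experiments, on random matrices and signals of large dynamic range, succeed far outside this regime. This raises two questions. Where is the phase transition of continuation for a given signal? Can a more elaborate solver move it?

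Restricted isometry arguments show that $n\ge Cs\ln(p/s)$ suffices for related schemes [3], [4], and $\ell^1$ minimization has its transition at $n\sim2s\ln(p/n)$ [5]. Unequal magnitudes are known to help successive decoders that know the power profile [6], [7], and Bayesian message passing that knows the prior [8]. Quantities like $n^*$ arise in these works as thresholds of particular decoders.

The second question is harder. For equal magnitudes and weak noise, exhaustive search needs far fewer than $2s\ln(p/s)$ measurements [9], [10]. Gamarnik and Zadik [9] gave evidence that efficient noise-tolerant algorithms cannot close this gap. The sharp low-degree threshold is known for *detection* [11]. It is strictly smaller than $2s\ln(p/s)$, and of lower order when $s>\sqrt p$. Low-degree bounds for *estimation* began with [12], and sharp ones are known for spiked matrices and related models [13]–[15]. For regression, message passing is optimal among first-order methods with a fixed number of steps, when $s$, $n$ and $p$ are proportional [16], [17]. To our knowledge, the sharp estimation threshold at sublinear sparsity was open in both models of computation.

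In this work we answer both questions for every profile of magnitudes, in a model that contains both low-degree polynomials and adaptive matrix-free methods. Throughout, we write

$$L=\ln(p/n),\qquad m=n/(2L).$$

Algorithm 1 is the method of [1] with one inner iteration and a stopping rule based on the residual. Comparing the threshold with the residual is a familiar device; see, e.g., [18].

> **Algorithm 1** (ISTC/IHTC with a discrepancy rule)
>
> 1. Input: $\Psi$, $y$, $a>1$, $\gamma\in[1/a,1)$. Set $x^0=0$ and $t_1=a\|y\|/\sqrt m$.
> 2. For $\ell=1,2,\dots$:
>    - set $x^\ell=T_{t_\ell}(x^{\ell-1}+\Psi^t(y-\Psi x^{\ell-1}))$ and $t_{\ell+1}=\gamma t_\ell$;
>    - if $a\|y-\Psi x^\ell\|>\sqrt m\,t_{\ell+1}$, stop and output $x^*=x^\ell$.

Theorem 2 bounds the risk of Algorithm 1 by the largest root of a scalar equation. Theorem 3, the main result, shows that no algorithm in the model gets below this root, up to an arbitrarily small relative change in $n$.

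## II. Convergence analysis

We first refine [1, Lemma 1], so that large entries incur no bias under hard thresholding.

**Lemma 1.** *For both operators, all $a>1$, $t>0$ and $\xi,d\in\mathbb R$,*

$$|T_t(\xi+d)-\xi|\le|T_{at}(\xi)-\xi|+\tfrac a{a-1}|d|.$$

*Proof.* The soft operator is 1-Lipschitz, and $|T_t(\xi)-\xi|=\min(|\xi|,t)$ is nondecreasing in $t$. For the hard operator, the left side is $|d|$ if $|\xi+d|>t$. Otherwise it is $|\xi|$. This equals the first term on the right if $|\xi|\le at$. If $|\xi|>at$, then $|d|\ge|\xi|-t\ge(1-1/a)|\xi|$. ∎

**Assumption II.1.** As $n\to\infty$, $\ln p/\ln n\to\vartheta\in(1,\infty)$ and $1\le s=o(n)$. The entries of $\Psi$ are i.i.d. $N(0,1/n)$, and $\eta\sim N(0,\epsilon^2I/n)$. The matrix, the noise and the signal are independent.

Define the prediction risk, and its value for the thresholded true signal, by

$$R(x)=\epsilon^2+\|x-x^\dagger\|^2,\qquad F(t)=R(T_t(x^\dagger)).$$

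For hard thresholding, $F(t)=\epsilon^2+\sum_{|x_j^\dagger|\le t}|x_j^\dagger|^2$. For $\alpha>0$ let

$$R_\alpha=\max\{R\ge0:\ F(\sqrt{\alpha R/m})\ge R\}.\tag{2}$$

Since $F$ is bounded and nondecreasing, the maximum exists, and

$$F(\sqrt{\alpha R_\alpha/m})=R_\alpha,\qquad F(t)\le\max(R_\alpha,\ mt^2/\alpha)\quad\forall t\ge0.\tag{3}$$

**Theorem 2.** *Let Assumption II.1 hold, fix $\delta>0$, and set $a=(1+\delta)^{1/8}$. For large $n$, with probability at least $1-3e^{-n/(2L^2)}$, both ISTC and IHTC satisfy the following, each with its own $F$.*

*(i) If step $\ell$ is executed, then $R(x^{\ell-1})^{1/2}\le2\gamma^{\ell-1}\|y\|$. In particular, for $\epsilon>0$ there are at most $1+\ln(2\|y\|/\epsilon)/\ln(1/\gamma)$ steps.*

*(ii) If the algorithm stops, then $R(x^*)\le(1+o(1))R_{1+\delta}$.*

*The $o(1)$ term does not depend on $\epsilon$ or on the magnitudes of $x^\dagger$.*

*Proof.* Write $\eta=\epsilon\psi_0$, and regard $\psi_0$ as column $0$ of the Gaussian matrix $\bar\Psi=[\psi_0,\Psi]$. Let $S=\{0\}\cup\operatorname{supp}x^\dagger$. Put $\varrho=\max(\sqrt{s/n},1/L)$ and $r=\lceil\varrho m\rceil$. Then

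$$\varrho\to0,\qquad rL\sim\varrho n/2,\qquad s=o(rL),\qquad\ln(ep/r)\sim L.$$

The singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie between $\sqrt k-\sqrt l-u$ and $\sqrt k+\sqrt l+u$. Each bound fails with probability at most $e^{-u^2/2}$ [19]. A union bound with $u^2=4r\ln(ep/r)+2r$ gives

$$\|\bar\Psi_{S\cup J}^t\bar\Psi_{S\cup J}-I\|\le C\sqrt\varrho\qquad\forall\,|J|\le2r.\tag{4}$$

Let $U$ be an orthonormal basis of the range of $\bar\Psi_S$, chosen as a function of $\bar\Psi_S$. A union bound with $u^2=2r\ln(ep/r)+2r$ gives

$$\|\Psi_J^tU\|\le\frac{\sqrt{s+1}+\sqrt r+u}{\sqrt n}=(1+o(1))\sqrt{\frac rm}\qquad\forall J\subset S^c,\ |J|=r.\tag{5}$$

Both estimates hold with probability at least $1-3e^{-r}$, and we work on this event.

We show by induction that if step $\ell$ is executed, then $x=x^{\ell-1}$ and $t=t_\ell$ satisfy

$$|\operatorname{supp}x\setminus S|\le r,\qquad\|x_{S^c}\|\le\varrho^{1/4}\sqrt m\,t.\tag{6}$$

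This is trivial for $\ell=1$. Assume (6), and let $e=(\epsilon,x^\dagger-x)$. Since the step is executed, $\|\bar\Psi e\|=\|y-\Psi x\|\le\sqrt m\,t/a$. By (4),

$$R(x)^{1/2}=\|e\|\le(1+o(1))\sqrt m\,t/a,$$

which gives (i).

Let $d=(\bar\Psi^t\bar\Psi-I)e$, so that $x^\ell_j=T_t(x_j^\dagger+d_j)$. For $J\subset S^c$ with $|J|=r$, split $e=e_S+e_{S^c}$. Then (4)–(6) yield

$$\|d_J\|\le(1+o(1))\sqrt{r/m}\,\|e\|+C\varrho^{3/4}\sqrt m\,t\le(1/a+o(1))\sqrt r\,t<\sqrt r\,t.$$

Hence $J^+=\operatorname{supp}x^\ell\setminus S$ has fewer than $r$ elements. By (4), $\|d_{S\cup J^+}\|\le C\sqrt{\varrho m}\,t$. Since $\|x^\ell_{S^c}\|\le\|d_{J^+}\|$, this proves (6) for the next step.

Now apply Lemma 1 on $\operatorname{supp}x^\dagger\cup J^+$, and then (3) with $\alpha=a^8$:

$$R(x^\ell)^{1/2}\le F(at)^{1/2}+o(\sqrt m\,t)\le\max\big(R_{1+\delta}^{1/2},\ a^{-3}\sqrt m\,t\big)+o(\sqrt m\,t).\tag{7}$$

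If the algorithm stops at this step, the stopping rule and (4) give $R(x^\ell)^{1/2}\ge(1-o(1))a^{-2}\sqrt m\,t$. Thus the maximum in (7) is its first entry, and the remainder is $o(R(x^\ell)^{1/2})$. This proves (ii). ∎

**Remark II.1.** If $\epsilon=0$ and $R_{1+\delta}=0$, the algorithm never stops, and $x^\ell\to x^\dagger$ linearly by (i). Unlike in [1], the iterates may have $o(m)$ entries outside the true support. This is why the logarithmic factor is $\ln(p/n)$ rather than $\ln p$.

## III. Optimality analysis

A **$(q,D)$-algorithm** receives $y$ and requests $q$ products $\Psi v$ or $\Psi^tw$. Each request is an arbitrary measurable function of $y$ and the earlier answers. The output is $\hat x=f(\Psi)$, where $f:\mathbb R^{n\times p}\to\mathbb R^p$ is a polynomial of degree at most $D$. The coefficients of $f$ are arbitrary measurable functions of $y$ and the answers. The algorithm may be randomized, and it may know $\epsilon$ and the values of the nonzero entries.

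The case $D=0$ contains every matrix-free method that uses $q$ products, including IHTC, FISTA, Krylov methods and message passing. The case $q=0$ contains every polynomial of degree $D$ in $(\Psi,y)$. In this section $R_\alpha$ refers to hard thresholding.

**Theorem 3.** *Let Assumption II.1 hold and fix $\delta\in(0,1)$. There is $c=c(\delta,\vartheta)>0$ such that the following holds for large $n$. Let $x^\dagger$ be a uniformly random permutation of any fixed nonzero $s$-sparse vector, and let $\epsilon\ge e^{-n^c}\|x^\dagger\|$. Then every $(q,D)$-algorithm with $q,D\le n^c$ satisfies*

$$\mathbb E\,R(\hat x)\ge(1-n^{-c})\,R_{1-\delta}.$$

The proof has three parts.

1. The products reveal little more than one observation of the signal in white noise, and this observation is too weak to locate the small entries.
2. We give the algorithm a bounded number of extra products, along posterior means. After that, the unexplored parts of two posterior samples have inner product $o(n^{-1/2})$.
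3. At that scale, polynomials gain almost nothing from the unexplored part of the matrix.

The first part builds on Gaussian conditioning [20], the orthogonalization argument of [17], and the change of measure in [21]. Conditioning on an auxiliary observation before bounding polynomials also appears in [14].

### A. Reduction to a product prior

Rescale so that $R_{1-\delta}=1$, and put $t^2=(1-\delta)/m\le2L/n$. Generate $x^\dagger$ as follows. Choose $s$ disjoint blocks of $p_0=\lfloor p/n\rfloor$ indices uniformly at random, one for each nonzero entry. Then place each entry uniformly in its block.

We condition on the blocks, on the positions of the entries of magnitude above $t$, and on the internal randomness of the algorithm. One extra product converts between the data with and without the large entries. Hence it suffices to consider deterministic $(q+1,D)$-algorithms for the remaining signal $x$.

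This signal is a sum of at most $n$ independent blocks $x_{[j]}$. Block $j$ has one nonzero entry $\xi_j$, with $|\xi_j|\le t$, at a uniform position. By (3) and the hypothesis on the noise,

$$\|x\|^2+\epsilon^2=1,\qquad\epsilon\ge\tfrac12e^{-n^c}.$$

We must prove

$$\mathbb E\|\hat x-x\|^2\ge\|x\|^2-n^{-c}.\tag{8}$$

We fix the constants

$$\omega=\delta^2/4,\qquad\kappa=\min\{1/20,\ \omega^2(\vartheta-1)/13\},\qquad c=\kappa/3.$$

### B. Denoising below the threshold

Let $Z_b=bx+B_b$, where $B$ is a standard Brownian motion in $\mathbb R^p$. Given the path up to time $b$, the law of $x$ is the prior reweighted by $\exp\langle Z_b,x\rangle$. It is still a product over the blocks. Let $\bar x_b$ be its mean, and let $x'$ be a conditionally independent copy of $x$ given $Z_b$.

**Lemma 4.** *Let $0\le b\le b'\le(1+\delta)n$, and let $v$ be a unit vector that is conditionally independent of $x$ given $Z_b$. For large $n$, each of the following fails with probability at most $e^{-n^{3\kappa}}$:*

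*(i) $\|\bar x_b\|\le\frac12n^{-5\kappa}$;*

*(ii) $|\langle v,x-\bar x_b\rangle|\le n^{-1/2+2\kappa}$;*

*(iii) $|\langle x-\bar x_b,x'-\bar x_b\rangle|\le n^{-1/2-4\kappa}$;*

*(iv) $\|\bar x_{b'}-\bar x_b\|^2\le n^{-1-11\kappa}(b'-b)+n^{-3/4}$.*

*Proof.* Let $\chi_j$ be the conditional probability, given $Z_b$, that $x_{[j]}=x'_{[j]}$. Then $\mathbb E\chi_j$ is the expected posterior weight of the true position $i_*$. We claim that

$$\mathbb E\chi_j\le4e^{-\omega^2L}\le n^{-12\kappa}.\tag{9}$$

This is clear for $b=0$. Otherwise take $\xi_j>0$ by symmetry, and let $z=Z_b/\sqrt b$. Within the block, the posterior weight increases with $z_i$.

The mean of $z_{i_*}$ is at most $\sqrt{2(1-\delta^2)L}\le(1-2\omega)\sqrt{2L}$. So $z_{i_*}$ exceeds $(1-\omega)\sqrt{2L}$ with probability at most $e^{-\omega^2L}$. The number of other positions above this level is binomial, with mean $e^{(2\omega-\omega^2+o(1))L}\ge2e^{\omega L}$. By Chebyshev's inequality, it is below $e^{\omega L}$ with probability at most $2e^{-\omega L}$. Outside these two events, $i_*$ has weight at most $e^{-\omega L}$. This proves (9).

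For independent $X_j\in[0,h]$, the inequality $e^X\le1+2X$ on $[0,1]$ gives

$$\mathbb P\Big(\sum X_j\ge2\sum\mathbb EX_j+\lambda\Big)\le e^{-\lambda/h}.\tag{10}$$

Thus $\sum\chi_j\le3n^{1-12\kappa}$ except with probability $e^{-n^{1-12\kappa}}$. Since $\|\bar x_b\|^2=\sum\xi_j^2\chi_j$, part (i) follows.

Next, $|\langle v,x_{[j]}\rangle|\le t\|v_{[j]}\|$. Hoeffding's inequality under the posterior bounds the failure probability of (ii) by $2e^{-n^{4\kappa}/(4L)}$.

Let $C_j(b)$ be the posterior covariance of block $j$. It is dominated by the second moment matrix, so $\|C_j(b)\|_F^2\le t^4\chi_j$. Given $Z_b$, the inner product in (iii) is a sum of independent centered terms bounded by $4t^2$. On the event above, its variance is

$$\sum_j\|C_j(b)\|_F^2\le12L^2n^{-1-12\kappa}.$$

Bernstein's inequality gives (iii), with an exponent of order $n^{4\kappa}/L^2$.

Finally, the filtering equation [22] states that $d\bar x_{b,[j]}=C_j(b)\,d\tilde B_{b,[j]}$ for a Brownian motion $\tilde B$. By the Itô isometry and (9),

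$$\mathbb E\|\bar x_{b',[j]}-\bar x_{b,[j]}\|^2\le(b'-b)t^4n^{-12\kappa}.$$

These squared increments are independent over $j$ and at most $4t^2$. Now (10) with $\lambda=n^{-3/4}$ gives (iv). ∎

### C. Polynomials of a spiked matrix

The next lemma needs no product structure. This allows us to apply it after adaptive requests.

**Lemma 5.** *Let $(x,u)$ take finitely many values, with $\|x\|\le1$ and $u\in\mathbb R^d$, $\|u\|<1$. Given $(x,u)$, let $Y$ have $N$ i.i.d. rows with law $N(0,I-uu^t)$. Let $D\ge1$ and $\sigma\in(0,1]$. Suppose that an independent copy $(x',u')$ satisfies*

$$|\langle u,u'\rangle|\le\frac1{40D\sqrt N},\qquad|\langle x,x'\rangle|\le\sigma,$$

*except with probability $\zeta\le\sigma(40DN)^{-4D}$. Then every polynomial map $f$ of degree at most $D$ obeys*

$$\mathbb E\|f(Y)-x\|^2\ge\mathbb E\|x\|^2-4\sigma.$$

*Proof.* Let $\mathbb E_0$ and $\|\cdot\|_r$ refer to a standard Gaussian $Y$. Let $\Lambda_u$ be the density of $Y$ given $u$ relative to this law, and $\Lambda_u^{(k)}$ its Hermite component of degree $k$. The odd components vanish.

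A Gaussian integral gives $\mathbb E_0\Lambda_u\Lambda_{u'}=(1-\langle u,u'\rangle^2)^{-N/2}$. The Ornstein–Uhlenbeck semigroup gives $\Lambda_{zu}=\sum_kz^k\Lambda_u^{(k)}$. Comparing powers of $z$, as in [23], we obtain

$$0\le\mathbb E_0\Lambda_u^{(2j)}\Lambda_{u'}^{(2j)}=\binom{N/2+j-1}{j}\langle u,u'\rangle^{2j}\le(N\langle u,u'\rangle^2)^j.\tag{11}$$

Hence the mixture $\Lambda=\mathbb E_u\Lambda_u$ satisfies $\|\Lambda^{(2j)}\|_2\le(40D)^{-j}+N^{j/2}\sqrt\zeta$.

We use hypercontractivity [24]: $\|g\|_r\le(r-1)^{k/2}\|g\|_2$ for $r\ge2$ and $\deg g\le k$. For a scalar polynomial $g$ of degree at most $D$, Hölder's inequality gives

$$\begin{aligned}|\mathbb Eg^2-\mathbb E_0g^2|&\le\|g\|_{2+2/D}^2\sum_{j=1}^D\|\Lambda^{(2j)}\|_{D+1}\\&\le e^2\|g\|_2^2\sum_{j=1}^DD^j\|\Lambda^{(2j)}\|_2\le e^2\Big(\frac1{39}+\frac1{40}\Big)\|g\|_2^2.\end{aligned}$$

Summing over the coordinates of $f$ yields $\mathbb E\|f\|^2\ge\frac12\mathbb E_0\|f\|^2$.

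Moreover, $\mathbb E\langle f,x\rangle=\mathbb E_0\langle f,\Gamma\rangle$, where $\Gamma=\mathbb E_{x,u}[x\sum_{k\le D}\Lambda_u^{(k)}]$. By (11),

$$\mathbb E_0\|\Gamma\|^2\le\sigma\sum_{j\ge0}40^{-2j}+\zeta(D+1)N^D\le2\sigma.$$

Therefore

$$\mathbb E\|f-x\|^2-\mathbb E\|x\|^2\ge\mathbb E_0\big[\tfrac12\|f\|^2-2\langle f,\Gamma\rangle\big]\ge-2\mathbb E_0\|\Gamma\|^2\ge-4\sigma.\qquad∎$$

### D. The information carried by the products

Put $A=\sqrt n\Psi$ and multiply $y$ by $\sqrt n$. Then $y\sim N(0,I_n)$ for every value of $x$. We describe an experiment that reveals more than the algorithm requests.

After round $k$, the experiment has subspaces $V_k\subset\mathbb R^p$ and $W_k=\operatorname{span}(w_0,\dots,w_k)\subset\mathbb R^n$. Let $P_k$ be the projector onto $V_k$. Let the columns of $O_k$ be a measurably chosen orthonormal basis of $W_k^\perp$. Set

$$Y_k=O_k^tA,\qquad\tau_k^2=1-\|P_kx\|^2,\qquad u_k=P_k^\perp x/\tau_k.$$

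Note that $1-\|u_k\|^2=\epsilon^2/\tau_k^2\ge\epsilon^2$. The rounds are as follows.

- **Round $0$.** Reveal $y$. Set $V_0=\{0\}$, $w_0=y/\|y\|$ and $\beta_0=\|y\|$.
- **Odd $k$.** Choose a unit vector $v_k\perp V_{k-1}$, and set $V_k=V_{k-1}+\mathbb Rv_k$. Let $\theta_k=\langle v_k,x\rangle$, and round it toward zero to $\hat\theta_k\in n^{-3}\mathbb Z$. Reveal $\hat\theta_k$ and $h_k=Y_{k-1}v_k$. Set $w_k=O_{k-1}h_k/\|h_k\|$ and $\beta_k=-\|h_k\|\theta_k/\tau_k^2$.
- **Even $k\ge2$.** Choose a unit vector $w_k\perp W_{k-1}$. Set $V_k=V_{k-1}$ and $\theta_k=\hat\theta_k=\beta_k=0$.

Every round ends by revealing

$$g_k=P_k^\perp A^tw_k+P_k(\beta_kx+z_k),$$

where $z_k$ is a fresh standard Gaussian vector. The history $H_k$ consists of everything revealed up to round $k$. The choice in round $k$ is any measurable function of $H_{k-1}$.

**Lemma 6.** *Given $(x,H_k)$, the rows of $Y_k$ are i.i.d. $N(0,P_k^\perp-u_ku_k^t)$. Given $x$ and everything revealed before it, each of $h_k$ and $g_k$ is Gaussian:*

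$$h_k\sim N\big(0,(\tau_k^2/\tau_{k-1}^2)I_{n-k}\big),\qquad g_k\sim N(\beta_kx,\ I_p-u_ku_k^t).$$

*Proof.* Given $(x,y)$, the rows of $A$ are independent with laws $N(y_ix,I-xx^t)$. An orthogonal change of rows that isolates $y/\|y\|$ proves the case $k=0$. An even round rotates the rows of $Y_{k-1}$ and reveals one of them.

In an odd round, let $\phi$ be a row of $Y_{k-1}$. Then $\langle\phi,v_k\rangle$ has variance $\tau_k^2/\tau_{k-1}^2$, and its covariance with $P_k^\perp\phi$ is $-\theta_kP_k^\perp x/\tau_{k-1}^2$. Hence, given $\langle\phi,v_k\rangle=h$,

$$P_k^\perp\phi\sim N\big(-h\theta_kP_k^\perp x/\tau_k^2,\ P_k^\perp-u_ku_k^t\big).$$

Now isolate the combination of rows given by $h_k/\|h_k\|$. It carries the whole mean. The other combinations are centered, are independent of it, and annihilate $v_k$. In every round, the second term of $g_k$ supplies the component in $V_k$. ∎

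In particular, $P_kA^tw_k$ equals $\|h_k\|v_k$ in odd rounds and zero otherwise. So $H_k$ determines $A^tw$ for all $w\in W_k$. It also determines $Av$ for all $v\in V_k$, since $AV_k\subset W_k$. Any requested product can thus be answered in two rounds: choose $v_k$ or $w_k$ along the new component of the requested vector, and choose unused directions arbitrarily.

Run $K\le3n^c$ rounds, and let $\mathbb P$ be the law of $(x,H_K)$. Define the following functions of the history:

$$\hat\tau_k^2=1-\sum_{1\le j\le k}\hat\theta_j^2,\qquad\hat\beta_0=\|y\|,\qquad\hat\beta_k=-\|h_k\|\hat\theta_k/\hat\tau_k^2\quad(k\text{ odd}).$$

Put $\hat\beta_k=0$ for even $k\ge2$, and $b_k=\sum_{j\le k}\hat\beta_j^2$.

We compare $\mathbb P$ with a reference law $\mathbb Q$, defined as follows.

1. The signal $x$ has the same prior.
2. Independently of $x$, draw $y\sim N(0,I_n)$. For odd $k$, draw $\hat\theta_k$ uniformly from $n^{-3}\mathbb Z\cap[-n^{-5\kappa},n^{-5\kappa}]$, and then $h_k\sim N(0,(\hat\tau_k^2/\hat\tau_{k-1}^2)I_{n-k})$.
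3. Given all of these, draw independent vectors $g_k\sim N(\hat\beta_kx,I_p)$.

Under $\mathbb Q$, condition on the variables in item 2. Then $\sum_{j\le k}\hat\beta_jg_j$ is sufficient for $x$ in $H_k$. Jointly with $x$, these sums have the law of $(Z_{b_k})_k$. From now on $\bar x_k$ denotes the corresponding posterior mean. It is an explicit function of $H_k$, and we use the same function under $\mathbb P$.

Except with $\mathbb Q$-probability $e^{-\Omega(n)}$, we have $\|y\|^2\le(1+\delta/2)n$ and $\|h_k\|^2\le2n$ for all odd $k$. In that case

$$b_K\le(1+\delta/2)n+3Kn^{1-10\kappa}\le(1+\delta)n.$$

Thus each estimate of Lemma 4 holds under $\mathbb Q$ at the times $b_k$, with failure probability at most $2e^{-n^{3\kappa}}$. In (ii), $v$ may be any unit vector determined by $H_k$.

**Lemma 7.** *Let $M=e^{n^\kappa}$. There is an event $G$ with $\mathbb P(G^c)\le e^{-n^{2\kappa}}$ on which*

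$$|\theta_k|\le n^{-5\kappa},\qquad b_k-b_{k-1}\le3n\theta_k^2\qquad(1\le k\le K),$$

*and on which the densities satisfy $\mathbb P(x,H_K)\le M\,\mathbb Q(x,H_K)$.*

*Proof.* Let $G_k$ be the event that in all rounds $j\le k$, wherever these quantities are defined, $\hat\theta_j$ is the rounding of $\theta_j$ and

$$|\theta_j|\le n^{-5\kappa},\qquad\|h_j\|^2\le2n,\qquad|\langle g_j-\beta_jx,x\rangle|\le\sqrt n.$$

On $G_k$, both $\tau_j$ and $\hat\tau_j$ are $1-o(1)$. Also $|\tau_j^2-\hat\tau_j^2|=O(Kn^{-3})$ and $|\beta_j-\hat\beta_j|=O(Kn^{-5/2})$.

We compare the conditional densities of round $j$ by Lemma 6.

- The value $\hat\theta_j$ contributes a factor of at most $3n^3$.
- The vector $h_j$ contributes $\exp(O(Kn^{-2}))$.
- The density of $N(\beta_jx,I-u_ju_j^t)$ is at most $(1-\|u_j\|^2)^{-1/2}\le1/\epsilon$ times that of $N(\beta_jx,I)$. Replacing $\beta_j$ by $\hat\beta_j$ costs a further $\exp(O(Kn^{-2}))$.

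Hence the density ratio for $(x,H_k)$ on $G_k$ is at most

$$(6n^3/\epsilon)^{K+1}=e^{O(n^{2c})}\le M.$$

The vector $v_k$ is determined by $H_{k-1}$. By Lemma 4(i) and (ii),

$$\mathbb P\big(G_{k-1}\cap\{|\theta_k|>n^{-5\kappa}\}\big)\le M\,\mathbb Q\big(|\langle v_k,x\rangle|>n^{-5\kappa}\big)\le4Me^{-n^{3\kappa}}.$$

By Lemma 6, the other conditions fail with probability at most $3e^{-n/8}$ per round. Sum over $k$ and take $G=G_K$. The bound on $b_k-b_{k-1}=\hat\beta_k^2$ follows from $|\hat\theta_k|\le|\theta_k|$. ∎

### E. Proof of Theorem 3

Answer the $q+1$ requests of the algorithm in $2(q+1)$ rounds. Then run $2\lceil1/\kappa\rceil$ extra rounds. In each extra odd round, choose $v_k$ along $P_{k-1}^\perp\bar x_{k-1}$, or arbitrarily if this vector vanishes. The total number $K$ of rounds is at most $3n^c$.

By Lemma 7, $\mathbb P(E)\le\mathbb P(G^c)+M\mathbb Q(E)$ for every event $E$. We may therefore use $O(K)$ instances of Lemma 4(ii) and (iv) under $\mathbb P$, together with $G$. Their total failure probability is $o(1/M)$.

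*Step 1: the extra rounds absorb the posterior mean.* Let $d_k=\|P_k^\perp\bar x_k\|^2$. It is at most one, and it does not change in even rounds. In an extra odd round, Lemma 4(ii) gives

$$\theta_k^2\le2d_{k-1}+2n^{-1+4\kappa}.$$

Since $\bar x_{k-1}\in V_k$, Lemma 4(iv) and Lemma 7 yield

$$d_k\le\|\bar x_k-\bar x_{k-1}\|^2\le3n^{-11\kappa}\theta_k^2+n^{-3/4}\le n^{-10\kappa}d_{k-1}+2n^{-3/4}.$$

After $\lceil1/\kappa\rceil$ such rounds,

$$d_K\le3n^{-3/4}.\tag{12}$$

*Step 2: two posterior samples are almost orthogonal.* Write $H=H_K$. Let $x'$ be a conditionally independent copy of $x$ given $H$, now under $\mathbb P$. The set of histories with $\mathbb Q(H)>M\mathbb P(H)$ has $\mathbb P$-probability at most $1/M$. Outside this set, if $(x,H)$ and $(x',H)$ lie in $G$, then

$$\frac{\mathbb P(x,H)\,\mathbb P(x',H)}{\mathbb P(H)}\le M^3\,\frac{\mathbb Q(x,H)\,\mathbb Q(x',H)}{\mathbb Q(H)}.$$

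The two fractions are the densities of $(x,x',H)$ under the two laws. So Lemma 4(iii) holds at round $K$ under $\mathbb P$ as well, with failure probability at most $(1+o(1))/M$.

Let $e=x-\bar x_K$ and $e'=x'-\bar x_K$. Then

$$\langle P_K^\perp x,P_K^\perp x'\rangle=\langle e,e'\rangle-\langle P_Ke,P_Ke'\rangle+\langle P_K^\perp\bar x_K,e+e'\rangle+d_K.$$

Apply Lemma 4(ii) at round $K$ to each $v_k$ and to the direction of $P_K^\perp\bar x_K$. It applies to $x'$ too, since $(x',H)$ has the law of $(x,H)$. With (12) and $\kappa\le1/20$, we get

$$|\langle P_K^\perp x,P_K^\perp x'\rangle|\le n^{-1/2-4\kappa}+Kn^{-1+4\kappa}+4n^{-7/8+2\kappa}+3n^{-3/4}\le2n^{-1/2-4\kappa}.$$

On $G$ we also have $\|P_Kx\|^2\le Kn^{-10\kappa}$, and likewise for $x'$. Hence

$$|\langle u_K,u_K'\rangle|\le3n^{-1/2-4\kappa},\qquad|\langle x,x'\rangle|\le n^{-9\kappa},\tag{13}$$

except with probability $2/M$. Call $H$ *good* if the conditional probability that (13) fails is at most $M^{-1/2}$. By Markov's inequality, $H$ is good with probability at least $1-2M^{-1/2}$.

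*Step 3: the polynomial.* Fix a good history. The matrix $A-O_KY_K$ and the coefficients of $f$ are determined by $H$. So $\hat x$ is a polynomial of degree at most $D$ in $Y_K$, and we may take $D=\lfloor n^c\rfloor$.

Identify $V_K^\perp$ with a Euclidean space. By Lemma 6, $Y_K$ has the law required in Lemma 5, with $N=n-K-1$. By (13), the hypotheses of that lemma hold with $\sigma=n^{-9\kappa}$ and $\zeta=e^{-n^\kappa/2}$, because $Dn^{-4\kappa}\to0$ and $D\ln n=o(n^\kappa)$. Therefore

$$\mathbb E\big[\|\hat x-x\|^2\mid H\big]\ge\|x\|^2-4n^{-9\kappa}.$$

Averaging over $H$ gives $\mathbb E\|\hat x-x\|^2\ge\|x\|^2-4n^{-9\kappa}-2M^{-1/2}$, which implies (8). ∎

**Remark III.1.** The bound is attained within the class, up to replacing $R_{1-\delta}$ by $R_{1+\delta}$. Fix $\gamma$ and let $\epsilon\ge e^{-n^{c/2}}\|x^\dagger\|$. Let IHTC output zero if it exceeds $n^c$ products or if $\|x^*\|>3\|y\|$. Neither happens on the event of Theorem 2. By the Cauchy–Schwarz inequality, the complement of that event contributes $o(\epsilon^2)$ to the expected risk. This gives an $(n^c,0)$-algorithm with $\mathbb ER(x^*)\le(1+o(1))R_{1+\delta}$.

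**Remark III.2.** Some noise is necessary in Theorem 3. If $\epsilon=0$, one product gives the exact equation $\langle\Psi^tw,x^\dagger\rangle=\langle w,y\rangle$. With unlimited computation, this almost surely identifies $x^\dagger$ among its finitely many permutations.

## IV. Examples and discussions

### A. The phase transition

Let $E_k=\sum_{j\ge k}x_{(j)}^2$, and define

$$s_{\rm eff}=\max_k\frac{\epsilon^2+E_k}{x_{(k)}^2},\qquad n^*=2s_{\rm eff}L.$$

For hard thresholding, $R_\alpha>\epsilon^2$ if and only if $m\le\alpha s_{\rm eff}$. Indeed, if $m\le\alpha s_{\rm eff}$ and $k$ attains the maximum, then $R=\epsilon^2+E_k$ is admissible in (2). Conversely, if $R_\alpha>\epsilon^2$, then (3) gives $R_\alpha=\epsilon^2+E_k$ for the first $k$ with $x_{(k)}^2\le\alpha R_\alpha/m$.

Under the hypotheses of Theorems 2 and 3, respectively, we obtain the following dichotomy.

- If $n>(1+\delta)n^*$ and $\epsilon>0$, then IHTC achieves $\|x^*-x^\dagger\|=o(\epsilon)$ with high probability.
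- If $n\le(1-\delta)n^*$ and $k$ attains the maximum, then every $(n^c,n^c)$-algorithm has $\mathbb E\|\hat x-x^\dagger\|^2\ge E_k-n^{-c}(\epsilon^2+E_k)$.

In the second case, $E_k$ is the error of estimating all entries from the $k$-th onward by zero. The bound is informative unless the noise exceeds this tail by a polynomial factor.

### B. Comparison with exhaustive search

For equal magnitudes and $\epsilon=o(\|x^\dagger\|)$, we have $s_{\rm eff}\sim s$, and the threshold is asymptotic to $2s\ln(p/s)$. Below it, no algorithm covered by Theorem 3 improves on the zero vector to first order. This includes binary signals with $s=p^\theta$ for every $\theta\in(0,1)$.

Exhaustive search recovers such signals from about $2s\ln(p/s)/\ln(1+\|x^\dagger\|^2/\epsilon^2)$ measurements [10]. The obstruction in Theorem 3 is therefore computational.

### C. Comparison with $\ell^1$ solvers

For soft thresholding with $\epsilon=0$, we have $F(t)\le st^2$. So ISTC converges whenever $n>2(1+\delta)sL$, which is the $\ell^1$ transition of [5].

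Now let the magnitudes decrease geometrically, with a fixed dynamic range $DR=x_{(1)}/x_{(s)}>1$ and negligible noise. Then

$$s_{\rm eff}\sim s\,\frac{1-DR^{-2}}{2\ln DR}.$$

For $DR=100$, the value used in [1], IHTC asymptotically needs about $9.2$ times fewer measurements than $\ell^1$ minimization. No algorithm covered by Theorem 3 needs fewer to first order.

## V. Conclusion

For Gaussian measurements and sublinear sparsity, one scalar equation gives the best risk attainable by $n^c$ adaptive matrix-vector products followed by a polynomial of degree $n^c$. Hard thresholding with continuation attains this risk for every profile of magnitudes, up to an arbitrarily small relative change in $n$, and it needs no knowledge of the signal or the noise level.

The lower bound is unconditional within this class, but it is not a statement about all polynomial-time algorithms. Our exponent $c$ is small. It remains open whether the bound persists for $q$ and $D$ up to $n^{1-o(1)}$.
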